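# A Hairpin Reduction for Nested Pairs Genome Scaffolding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Epain and Andonov introduced the *Nested Pairs Scaffolding Problem* for chloroplast genomes and showed that it is NP-hard. We give a simpler proof. Each vertex of an undirected graph becomes a contig of multiplicity two that is linked to its own reverse. The optimal scaffolding value is then exactly the number of vertices of a longest path in the graph. In particular, unless P = NP, the problem has no polynomial-time constant-factor approximation.

**Keywords:** Genome scaffolding · Inverted fragment · Hamiltonian path · NP-hardness

## 1 Introduction

A genome assembler first produces sequences called *contigs*. *Scaffolding* then decides in which order, and on which strand, they appear in the genome. Chloroplast genomes usually contain a long region together with its reverse complement. Epain and Andonov [1] turned this feature into an optimisation problem, the Nested Pairs Scaffolding Problem (NPSP). It asks for a path in a graph of oriented contig occurrences, and it rewards non-crossing pairs of opposite occurrences as well as their contiguity.

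The main theorem of [1], its Proposition 1, states that NPSP is NP-hard. The reduction starts from the longest path problem in a digraph. It builds two forward and two reversed copies of the digraph, joined by a turning contig. The scaffold is meant to travel out along a longest path and return along its mirror image. The later journal article proves NP-completeness of a decision version with the same layout [2, Fig. 11]. We know of no other proof.

Here the scaffold turns at every contig instead. The two occurrences of a contig are then consumed one right after the other, so each vertex of the input graph is visited at most once and is worth one unit. There is no return trip to compare with the outward one, no nesting to verify, and no contiguity to count.

We keep from [1] the idea of representing a vertex by a contig of multiplicity two. Giving a vertex an entry and an exit is the classical vertex splitting of network flows [3], and reductions from Hamiltonicity are familiar in genome assembly, see *e.g.* [6]. The hardness proof uses one outside result: deciding whether an undirected graph has a Hamiltonian path is NP-complete [4, Problem GT39].

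## 2 Problem Description

We state the problem of [1] in combinatorial terms.

### 2.1 Definitions and Notations

**Contigs and Links** An instance has a set $\mathcal C$ of contigs. Each contig $c$ has a positive integer length and a positive integer multiplicity $c_{mult}$. One contig $\sigma$, of multiplicity 1, is the *seed*. A contig $c$ has a forward orientation $c_f$ and a reverse orientation $c_r$, and a bar exchanges the two. The instance also has a set $\mathcal L$ of ordered pairs of oriented contigs, called *links*. Together with a link $(x,y)$, the set $\mathcal L$ contains its *reverse* $(\bar y,\bar x)$.

**Multiplied Doubled Contigs Graph (MDCG)** This digraph $G$ has two vertices $c_{f,i}$ and $c_{r,i}$ for every contig $c$ and every *occurrence* $0\le i<c_{mult}$. A link $(c_o,d_p)$ gives the edges $(c_{o,i},d_{p,j})$ for all occurrences $i$ and $j$. The vertex $\sigma_{r,0}$ is then deleted. The vertex $\sigma_{f,0}$ is split into a source $s$, which keeps its outgoing edges, and a target $t$, which keeps its incoming edges.

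**Inverted Fragments** An *inverted fragment* is a pair of vertices $\{c_{f,2h},\,c_{r,2h+1}\}$ with $0\le h<\lfloor c_{mult}/2\rfloor$. Thus a contig of multiplicity 1 has none, and a contig of multiplicity 2 has exactly one.

### 2.2 Scaffolding as a Path Problem

A *solution* is a pair $(P,F)$ such that:

- **(S1)** $P$ is an elementary $s$–$t$ path of $G$ that contains at most one of $c_{f,i}$ and $c_{r,i}$, for all $c$ and $i$.
- **(S2)** $F$ is a set of inverted fragments whose vertices lie on $P$. Any two of them span intervals of $P$ that are either disjoint or nested.

Two distinct fragments of $F$ are *contiguous* if they can be written $\{x,x'\}$ and $\{y,y'\}$ so that $(x,y)$ and $(y',x')$ are both edges of $P$. In that case $y$ comes one step after $x$ and $y'$ comes one step before $x'$. Hence, when the vertices of $P$ are numbered consecutively, *contiguous fragments have the same midpoint*.

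NPSP asks for a solution that maximises

$$\operatorname{val}(P,F)=|F|+\#\{\text{unordered pairs of contiguous fragments of }F\}.$$

In the integer program of [1], (S1) corresponds to constraints (1)–(7), (S2) to (8)–(13), and contiguity to (14)–(15).

## 3 Complexity Analysis

### 3.1 The Reduction

**Proposition 1.** *NPSP is NP-hard, even when all contigs have length 1 and multiplicity at most 2.*

*Proof.* Let $H=(U,A)$ be a non-empty simple undirected graph. Take a seed $\sigma$ and, for each $u\in U$, a contig $u$ of multiplicity 2. All lengths are 1. The links are

$$
\begin{array}{ll}
(u_f,u_r) & \text{for } u\in U \quad\text{(the hairpins)},\\
(u_r,w_f),\ (w_r,u_f) & \text{for } \{u,w\}\in A,\\
(\sigma_f,u_f),\ (u_r,\sigma_f) & \text{for } u\in U,
\end{array}
$$

and their reverses. The first two lines are already closed under reversal. The reverses of the third line contain $\sigma_r$, so they give no edge of $G$. The construction takes linear time. We show that the optimal value is the largest number of vertices of an elementary path of $H$.

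*From paths to solutions.* Let $u^1,\dots,u^k$ be an elementary path of $H$. Then

$$s\;\;[u^1_{f,0}\;u^1_{r,1}]\;\;[u^2_{f,0}\;u^2_{r,1}]\;\cdots\;[u^k_{f,0}\;u^k_{r,1}]\;\;t$$

is a path of $G$ satisfying (S1). Its $k$ bracketed blocks are inverted fragments that span disjoint intervals. Selecting all of them gives a solution of value at least $k$.

*From solutions to paths.* Let $(P,F)$ be a solution. With occurrence numbers omitted, the links force $P$ to read

$$s\;\;[u^1_f\;u^1_r]\;\;[u^2_f\;u^2_r]\;\cdots\;[u^k_f\;u^k_r]\;\;t,$$

where $u^1,\dots,u^k$ is a walk in $H$. By (S1), each block uses up both occurrences of its contig, so this walk is an elementary path. Every fragment of $F$ is therefore one of the $k$ blocks. Distinct blocks have distinct midpoints, so no two are contiguous. Hence $\operatorname{val}(P,F)=|F|\le k$.

It follows that the optimal value is $|U|$ if and only if $H$ has a Hamiltonian path. $\square$

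**Remark.** Links between a contig and itself can be avoided. For each $u$, add a contig $\hat u$ of length 1 and multiplicity 1. Replace the hairpin at $u$ by the four links $(u_f,\hat u_o)$ and $(\hat u_o,u_r)$ with $o\in\{f,r\}$, which are closed under reversal. Every block becomes $[u_f\;\hat u_o\;u_r]$, and its middle vertex belongs to no fragment. The proof is otherwise unchanged.

**Corollary 1.** *For instances with multiplicities at most 2:*

1. *deciding whether some solution reaches a given value is NP-complete;*
2. *unless P = NP, NPSP has no polynomial-time constant-factor approximation algorithm.*

*Proof.* A solution has polynomial size, and its feasibility and value can be checked in polynomial time. With the reduction above, this gives the first claim.

In the reduction the two optima are equal, and a solution of value $v$ displays an elementary path of $H$ with at least $v$ vertices. A constant-factor approximation for NPSP would thus give one for the longest path in undirected graphs. Karger, Motwani and Ramkumar [5] proved that no polynomial-time algorithm achieves this unless P = NP. $\square$

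### 3.2 Comparison with the Earlier Reduction

The following is not needed for Proposition 1. It shows which difficulty the hairpins remove.

In the construction of [1], once the links are multiplied over all occurrences, the outward and return halves of a scaffold describe two *walks* in the input digraph. Either may visit a vertex twice, and they need not coincide. The argument of [1] takes the optimum to be a longest path followed by its mirror image, but this can fail.

For example, let $X$ and $Y$ be disjoint directed paths on six vertices each, and take the digraph formed by the two walks

$$p\;a_0\;a_1\;X\;a_1\;a_2\;Y\;a_2\;a_0\;q \qquad\text{and}\qquad p\;b_0\;b_1\;X\;b_1\;b_2\;Y\;b_2\;b_0\;q.$$

Up to exchanging $a$ and $b$, its elementary $p$–$q$ paths are

$$p\,a_0\,q,\qquad p\,a_0\,a_1\,X\,b_1\,b_2\,b_0\,q,\qquad p\,a_0\,a_1\,a_2\,Y\,b_2\,b_0\,q.$$

They have at most 11 inner vertices, so a mirrored path scores at most $11+10=21$. Going out along the first walk and back along the second scores $12+10=22$.

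That reduction can be completed, for instance by passing to Hamiltonian paths and bounding the contiguity term separately. With hairpins, every feasible scaffold already describes a single elementary path, and the contiguity term is zero.

## 4 Conclusion

One hairpin per vertex makes the undirected longest path problem a special case of NPSP. This proves the NP-hardness theorem of [1] with the same objective value on both sides of the reduction. The multiplicity bound is the smallest for which inverted fragments exist.

The reduction relies on the rule, explicit in [1], that selected fragments may span disjoint intervals. On its instances fragments never cross and are never contiguous. The problem therefore remains NP-hard if crossings are allowed, or if the contiguity term is dropped or given any other weight.

## References

1. Victor Epain and Rumen Andonov. Integer Programming Approach for Nested Pairs Genome Scaffolding. Preprint hal-03613353, 2022.
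2. Victor Epain and Rumen Andonov. Global exact optimisations for chloroplast structural haplotype scaffolding. *Algorithms for Molecular Biology*, 19:5, 2024.
3. Lester R. Ford and Delbert R. Fulkerson. *Flows in Networks*. Princeton University Press, 1962.
4. Michael R. Garey and David S. Johnson. *Computers and Intractability: A Guide to the Theory of NP-Completeness*. W. H. Freeman, 1979.
5. David Karger, Rajeev Motwani, and G. D. S. Ramkumar. On approximating the longest path in a graph. *Algorithmica*, 18(1):82–98, 1997.
6. Paul Medvedev, Konstantinos Georgiou, Gene Myers, and Michael Brudno. Computability of models for sequence assembly. In *Algorithms in Bioinformatics (WABI 2007)*, volume 4645 of *Lecture Notes in Computer Science*, pages 289–301. Springer, 2007.
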